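# NECESSARY AND SUFFICIENT CONDITIONS FOR STRONG UNIFORM CONSISTENCY OVER CLASSES OF ORTHOGONAL SERIES DENSITY ESTIMATES UNDER REGULAR STRONG MIXING RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many terms an orthogonal series estimate of a bounded density may use if its random error is to vanish uniformly, with probability one, for stationary strong mixing observations. Orthonormal systems with $\sup_x\sum_{j\le q}\phi_j^2(x)=O(q)$ are classified by a bound $O(\sqrt{qH(q)})$ on their Gaussian width. For regular mixing rates and $H(q)$ at least of order $(\log q)^{10}$, we give a necessary and sufficient condition for consistency throughout such a class. Logarithmic, polynomial and exponential rates are regular. The case $H(q)=q$ covers all uniformly bounded systems and gives, for these rates, the best possible form of a theorem of Ahmad (1979). For the rate $m^{-\lambda}$, $\lambda>1$, and $H(q)=q^\gamma$, $0<\gamma\le1$, the criterion is $q^{1+\gamma+(1-\gamma)/\lambda}=o(n)$. For $\lambda<1$ a single series criterion is exact for each of these systems on $[0,1]$. A sufficient condition for arbitrary rates and an application to $\int f^2(x)dx$ are also given.

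*Key words and phrases:* Density estimation, orthogonal series, strong mixing, strong consistency, Gaussian width.

## 1. Introduction

Let $\{X_n\}$ be a strictly stationary sequence with a bounded marginal density $f$, and let $\phi_1,\phi_2,\dots$ be real orthonormal functions. The orthogonal series estimate of Čencov [5] is

$$\hat f(x)=\sum_{j=1}^{q(n)}\hat\theta_j\phi_j(x),\qquad \hat\theta_j=n^{-1}\sum_{i=1}^n\phi_j(X_i),\tag{1.1}$$

where the positive integers $q(n)$ are nondecreasing and tend to infinity. We study the property

$$\sup_x|\hat f(x)-\mathrm E\hat f(x)|\to0\quad\text{with probability one (w.p. 1).}\tag{1.2}$$

If the expansion of $f$ converges uniformly to $f$, as is tacitly assumed in [2], then (1.2) is equivalent to $\sup_x|\hat f(x)-f(x)|\to0$ w.p. 1. Below, $[t]$ is the integer part of $t$, and $c,C$ are positive constants that may change from line to line.

DEFINITION 1.1. A *rate* is a nonincreasing sequence $\alpha(m)\to0$ with $\alpha(0)=1$, extended by $\alpha(t)=\alpha([t])$. The strong mixing coefficient of two σ-fields is the supremum of $|\mathrm P(AB)-\mathrm P(A)\mathrm P(B)|$ over $A$ in the first and $B$ in the second. The sequence $\{X_n\}$ *has rate* $\alpha$ if the coefficient of $\sigma(X_i,i\le j)$ and $\sigma(X_i,i\ge j+m)$ is at most $\alpha(m)$ for all $j,m$. A rate is *regular* if either

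(a) $\alpha(2t)\ge c\,\alpha(t)$ for all $t\ge0$, or

(b) $\alpha(st)\le Cs^{-\kappa}\alpha(t)$ for some $\kappa>1$ and all $s,t\ge1$.

Rates of order $(\log m)^{-\lambda}$, $m^{-\lambda}$ or $\exp(-cm^\lambda)$, $\lambda>0$, are regular. So are rates that vanish eventually.

DEFINITION 1.2. A *profile* is a nondecreasing function $H$ such that $1\le H(q)\le q$, $H(q)/q$ is nonincreasing, and $\log q=O(H(q))$. With $g_j$ independent standard normal variables, the *Gaussian width* of the system is $w(q)=\mathrm E\sup_x|\sum_{j\le q}g_j\phi_j(x)|$. The system belongs to the class $\mathcal S(H)$ if

$$\sup_x\sum_{j\le q}\phi_j^2(x)=O(q)\tag{1.3}$$

and $w^2(q)=O(qH(q))$.

*Remark 1.1.* By Schwarz's inequality, $\mathcal S(q)$ consists of all systems satisfying (1.3), so it contains every uniformly bounded system. The trigonometric, Walsh and Haar systems in their usual order belong to $\mathcal S(1+\log q)$. Intermediate widths arise when the order is changed.

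Ahmad [2] obtains strong uniform consistency for uniformly bounded systems under the condition that, for block parameters $m(n),p(n)$ with $mp\le n$,

$$\sum_n e^{-\varepsilon p/q^2}[1+2\sqrt e\,\alpha(m)]^p<\infty\quad\text{for all }\varepsilon>0.\tag{1.4}$$

We replace (1.4) by the two conditions

$$A_n:=\frac qn\sum_{0\le m<n/q}\min\{H(q),\,q\alpha(m)\}\to0,\qquad q=q(n),\tag{1.5}$$

$$\sum_{k=1}^\infty\alpha(\varepsilon n_k/k)<\infty\quad\text{for all }\varepsilon>0,\qquad n_k=\min\{n:q(n)\ge k\}.\tag{1.6}$$

When $\alpha$ is regular and $(\log q)^{10}=O(H(q))$, we show that they are necessary and sufficient for (1.2) to hold for all systems in $\mathcal S(H)$ and all sequences with rate $\alpha$ and bounded density. No assumption is made on joint densities.

Necessary and sufficient conditions for independent observations go back to Bleuez and Bosq [4]. For dependent observations, three lines of work are close to ours.

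The first applies a scalar inequality on a grid of polynomial size; see Ragache and Wintenberger [13] and the inequalities in Rio [14]. For a system in $\mathcal S(q^\gamma)$ the grid may need $\exp(cq^\gamma)$ points, which polynomial tail bounds cannot absorb.

The second is the theory of strong laws for real and Hilbert space valued sequences; see Berbee [3], Rio [14], and Dedecker and Merlevède [8]. Condition (1.6) is of the kind found there, and these results suggest the correct power of $n$ when $H(q)=q$. Bounding the uniform norm by the Euclidean norm of the coefficients, however, cannot go beyond $q=o(\sqrt n)$.

The third is empirical process theory. Entropy bounds under absolute regularity, a stronger condition than strong mixing, are given by Doukhan, Massart and Rio [11] and by Deb and Mukherjee [6]. Under strong mixing, the recent entropy bound of Dedecker, Kroll, Merlevède and Wendler [7] requires a geometric rate. The results for polynomial rates reviewed there involve bracketing numbers rather than their logarithms.

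Section 2 proves a maximal inequality in terms of the Gaussian width. Section 3 contains the sufficient conditions, their necessity, and explicit thresholds. Section 4 treats the integrated square error and the functional $\Delta(f)=\int f^2(x)dx$.

## 2. Basic lemmas

All vectors are finite dimensional. We write $|\cdot|$ for the Euclidean norm, which for matrices is the Hilbert–Schmidt norm, and put $v(U)=\sup_{|u|\le1}\mathrm E\langle u,U\rangle^2$. Up to its constant, the first lemma is due to Dehling and Philipp [9].

LEMMA 2.1. *If $|U|\le R$ and the strong mixing coefficient of $\mathcal G$ and $\sigma(U)$ is at most $\alpha_*$, then $\mathrm E|\mathrm E(U|\mathcal G)-\mathrm EU|\le8R\alpha_*$.*

PROOF. It suffices to bound $\mathrm E\langle D,U-\mathrm EU\rangle$ when $D$ is $\mathcal G$-measurable, $|D|\le1$, and $D,U$ take finitely many values $d_i,u_j$. This expectation is $\sum c_{ij}\langle d_i,u_j\rangle$, where $c_{ij}$ is the covariance of the indicators of $\{D=d_i\}$ and $\{U=u_j\}$. For all signs $s_i,t_j$ we have $|\sum c_{ij}s_it_j|\le4\alpha_*$. By Grothendieck's inequality, replacing the signs by vectors of norm at most one increases this bound by a factor less than 2. ∎

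In the next two lemmas $U_1,\dots,U_k$ are identically distributed and adapted to a filtration $\{\mathcal G_j\}$, with $|U_j|\le R$ and $v(U_j)\le v$. The strong mixing coefficient of $\mathcal G_{j-1}$ and $\sigma(U_j)$ is at most $\alpha_*$.

LEMMA 2.2. *Let $D_j$ be $\mathcal G_{j-1}$-measurable with $|D_j|\le1$. For $b\ge R$ and every integer $r\ge1$,*

$$\mathrm E\Big(\max_{j\le k}\Big|\sum_{i\le j}\langle D_i,U_i-\mathrm EU_i\rangle\Big|-4rb\Big)_+\le b(kv/b^2)^r+16rkR\alpha_* .$$

PROOF. By Lemma 2.1, replacing $\mathrm EU_i$ by $\mathrm E(U_i|\mathcal G_{i-1})$ costs at most $8kR\alpha_*$ in expectation. This gives a martingale $Z_j$ with jumps at most $2b$. Its conditional variances sum to at most $kv+\Theta$, where

$$\Theta=\sum_i|\mathrm E(U_i\otimes U_i|\mathcal G_{i-1})-\mathrm E\,U_i\otimes U_i|,\qquad \mathrm E\Theta\le8kR^2\alpha_* .$$

We use the usual iteration over passage times. Put $Z^*=\max|Z_j|$, $p_0=1$, and $p_s=\mathrm P(Z^*>4sb)$ for $s\ge1$. Apply Doob's inequality after the first passage over $4sb$, or from time zero if $s=0$. This gives

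$$\mathrm E(Z^*-(4s+2)b)_+^2\le4(kvp_s+\mathrm E\Theta).$$

With $x=kv/b^2$ and $y=\mathrm E\Theta/b^2$, it follows that both $p_{s+1}$ and $b^{-1}\mathrm E(Z^*-4(s+1)b)_+$ are at most $xp_s+y$. Finally $xp_{r-1}+y\le x^r+ry$, by induction if $x\le1$ and trivially otherwise. ∎

From now on $\|\cdot\|$ is a seminorm such that, for a standard normal vector $G$ and a number $H\ge1$,

$$\|u\|\le|u|,\qquad \mathrm E\|G\|\le\sqrt H.\tag{2.1}$$

The next proof smooths the seminorm and bounds the trace of the resulting Hessian. This device is borrowed from online optimization; see Abernethy, Lee, Sinha and Tewari [1].

LEMMA 2.3. *Let $0<\varepsilon<1$ and $\sigma=\varepsilon/\sqrt H$. If $R\le\sigma$ and $kvH\le\varepsilon^2$, then, with an absolute constant $C$,*

$$\mathrm E\Big(\max_{j\le k}\Big\|\sum_{i\le j}U_i\Big\|-45\varepsilon\Big)_+\le k|\mathrm EU_1|+ke^{-\sigma^2/2R^2}+C(H^{-2}+kR\alpha_*).$$

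PROOF. The function $F(x)=\mathrm E\|x+\sigma G\|$ is smooth and convex, with $F(x)\ge\|x\|$, $F(0)\le\varepsilon$ and $|\nabla F|\le1$. The gradient $p$ of the seminorm exists almost everywhere and satisfies $|p|\le1$ and $\langle p,u\rangle\le\|u\|$ for all $u$. Gaussian integration by parts gives $\nabla^2F(x)=\sigma^{-1}\mathrm E[p(x+\sigma G)\otimes G]$. Taking the trace, and applying Bessel's inequality to the coordinates of $G$, we get

$$\operatorname{tr}\nabla^2F\le H/\varepsilon,\qquad|\nabla^2F|\le1/\sigma.\tag{2.2}$$

Fix $x$ and a unit vector $u$. The function $g(t)=F(x+tu)$ is the convolution of a convex 1-Lipschitz function with the $N(0,\sigma^2)$ density $\varphi$. Hence $g''(t)=\int\varphi(t-s)\nu(ds)$ for a positive measure $\nu$ of mass at most 2.

Let $0\le t\le R$. If $s\le2\sigma^2/R$, then $\varphi(t-s)\le e^2\varphi(s)$. Otherwise $s-t\ge\sigma^2/R$. Thus $g''(t)\le e^2g''(0)+\sigma^{-1}e^{-\sigma^2/2R^2}$, and Taylor's formula gives, for $|y|\le R$,

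$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+4\langle\nabla^2F(x),y\otimes y\rangle+e^{-\sigma^2/2R^2}.\tag{2.3}$$

Sum (2.3) along the partial sums of the $U_i$, and center $U_i$ and $U_i\otimes U_i$. By (2.2), the means contribute at most $k|\mathrm EU_1|+4kvH/\varepsilon\le k|\mathrm EU_1|+4\varepsilon$.

To the two centered sums apply Lemma 2.2 with $b=\varepsilon$ and $r=2$. For the first, use $U_i$ and $D_i=\nabla F$. For the second, use $U_i\otimes U_i/\sigma$ and $D_i=\sigma\nabla^2F$. The derivatives are evaluated at $U_1+\dots+U_{i-1}$. The same $R$ and $v$ serve in the second case, because for any matrix $Q$,

$$\mathrm E\langle Q,U_i\otimes U_i\rangle^2\le R^2\,\mathrm E|QU_i|^2\le R^2v|Q|^2 .$$

The thresholds add up to $(1+4+8+32)\varepsilon$. ∎

Now let $\{X_n\}$ be stationary with rate $\alpha$. Let $\xi_i=\xi(X_i)$ be centered vectors with $|\xi_i|\le1$ and $v(\xi_i)\le1/K$, and put $S_n=\xi_1+\dots+\xi_n$. For a positive integer $N$ define

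$$L=\log K,\qquad M=N/K,\qquad a(t)=K\alpha(tM),$$

$$\eta=\int_0^1\min\{H,a(t)\}\,dt,\qquad V=\int_0^1\min\{1,a(t)\}\,dt.$$

LEMMA 2.4. *For $0<\varepsilon<1$ and every integer $r\ge1$ there are $K_0$ and $C$, depending only on $\varepsilon$ and $r$, with the following property. If $K\ge K_0$, $L^{10}\le H\le K$ and $\eta\le\varepsilon^2/256$, then*

$$\mathrm E\Big(M^{-1}\max_{n\le N}\|S_n\|-110\varepsilon\Big)_+\le C\{L^{-3/2}+V^r+a(\varepsilon/2r)\}.\tag{2.4}$$

Note that $\eta$ does not appear on the right. This is why no speed of convergence is needed in (1.5).

PROOF. *Step 1: blocks.* Let $m_0$ be the least positive integer with $K\alpha(m_0)\le H$, and put $t_0=m_0/M$. Then $\eta\ge H\min(t_0,1)$, so $t_0\le\eta/H$ and $M\ge H/\eta$. Put $m=[M/L^2]$ and $\tau=m/M$. For large $K$ we have $L^{-2}/2\le\tau\le L^{-2}$ and $m_0\le m$. Since $t\min\{H,a(t)\}\le\eta<\tau H$,

$$a(t)\le\eta/t<H\qquad(\tau\le t\le1).\tag{2.5}$$

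For $i\le m$ let $\zeta_i=\mathrm E(\xi_i|X_1,\dots,X_{i-m_0})$, with $\zeta_i=0$ for $i\le m_0$. Set

$$B_1=M^{-1}\sum_{i\le m}(\xi_i-\zeta_i),\qquad W_1=M^{-1}\sum_{i\le m}\zeta_i .$$

Let $B_j,W_j$ be the same functions of the $j$th block of $m$ observations. Since we condition only within a block, these centered vectors inherit the mixing property. There are at most $K/\tau$ complete blocks, and $S_n/M$ differs from a partial sum of the $B_j+W_j$ by at most $\tau\le\varepsilon$.

*Step 2: the vectors $B_j$.* Splitting the indices modulo $m_0$ writes $MB_1$ as a sum of $m_0$ martingales. Each has at most $2m/m_0$ increments, of norm at most 2. By orthogonality of increments and Schwarz's inequality, $v(B_1)\le t_0\tau/K$.

By Pinelis [12, Theorem 3.5], a Hilbert space martingale $Z$ whose increments $d_i$ satisfy $\sum\operatorname{ess\,sup}|d_i|^2\le b^2$ obeys $\mathrm P(|Z|\ge x)\le2e^{-x^2/2b^2}$. Hence $\mathrm E\exp(|Z|^2/4b^2)\le3$. Taking $b^2=8m/m_0$ and using convexity, we obtain

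$$\mathrm E\exp\{|B_1|^2/(32t_0\tau)\}\le3.$$

Put $\sigma=\varepsilon/\sqrt H$, $R=\sigma/(2\sqrt L)$ and $U_j=B_jI(|B_j|\le R)$. Since $R^2/(32t_0\tau)\ge\varepsilon^2L/(128\eta)\ge2L$, we have $\mathrm P(|B_1|>R)\le3K^{-2}$. As $|B_1|\le2\tau$, both $\sum_j\mathrm E|B_j-U_j|$ and $\sum_j|\mathrm EU_j|$ are at most $6/K$.

Apply Lemma 2.3 separately to the odd and the even $U_j$. Here $k\le K/\tau$, $kvH\le t_0H\le\varepsilon^2$ and $\alpha_*=\alpha(m)$. Moreover, by (2.5),

$$ke^{-\sigma^2/2R^2}\le2L^2/K,\qquad kR\alpha_*\le Ra(\tau)/\tau\le R/\tau^2\le2L^{-3/2}.$$

Therefore

$$\mathrm E\Big(\max_j\Big\|\sum_{i\le j}B_i\Big\|-90\varepsilon\Big)_+\le CL^{-3/2}.\tag{2.6}$$

*Step 3: moments of sums of the $W_j$.* Clearly $|W_1|\le\tau$ and $v(W_1)\le\tau^2/K$. For $i\le j$, Lemma 2.1 gives

$$|\mathrm E\langle\zeta_i,\zeta_j\rangle|=|\mathrm E\langle\zeta_i,\xi_j\rangle|\le8\alpha(j-i+m_0)\le8\min\{H/K,\alpha(j-i)\}.$$

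Hence $\mathrm E|W_1|^2\le16\tau\eta/K$.

Put $\delta=\varepsilon/r$ and $J=[\delta/\tau]$, so that $\delta/2\le J\tau\le\delta$ for large $K$. Let $\bar W_1,\bar W_2,\dots$ be the sums of successive groups of $J$ of the $W_j$. There are at most $k'=K/(J\tau)$ complete groups. Define

$$c_0=c_1=16\tau\eta/K,\qquad c_d=8\tau^2a((d-1)\tau)/K\quad(2\le d<J).$$

Both $|\mathrm E\langle W_i,W_{i+d}\rangle|$ and $|\mathrm E\,W_i\otimes W_{i+d}|$ are at most $c_d$, by Schwarz's inequality for $d\le1$ and by Lemma 2.1 otherwise. By (2.5) and monotonicity, $\sum_dc_d\le40\tau\eta/K$. Also, for a unit vector $u$, the covariance of $\langle u,W_i\rangle$ and $\langle u,W_{i+d}\rangle$ is at most $\min(\tau^2/K,c_d)$ in absolute value. Consequently

$$k'\,\mathrm E|\bar W_1|^2\le80\eta\le\varepsilon^2,\qquad k'v(\bar W_1)\le4\tau+16V.\tag{2.7}$$

For the fourth moment we use the classical largest gap argument (cf. [14, Chapter 2]). Expand $\mathrm E|\bar W_1|^4$. In each term order the indices as $i_1\le i_2\le i_3\le i_4$, and let $d$ be the largest gap between consecutive ones.

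If $d\le1$, the term is at most $\tau^2c_d$ in absolute value. By Lemma 2.1 the same holds if $d\ge2$ is the first or the last gap. If $d\ge2$ is the middle gap, apply Lemma 2.1 to $\langle W_{i_3},W_{i_4}\rangle$ or to $W_{i_3}\otimes W_{i_4}$, according to the pairing. The term is then at most $\tau^2c_d+c_{i_2-i_1}c_{i_4-i_3}$. Thus

$$\mathrm E|\bar W_1|^4\le C\Big\{\Big(J\sum_dc_d\Big)^2+J\tau^2\sum_d(d+1)^2c_d\Big\}.$$

By (2.5), $t^2a(t)\le\min\{1,a(t)\}$ on $[\tau,1]$. It follows that

$$k'\,\mathrm E|\bar W_1|^4\le C(K^{-1}+\tau^2+V).\tag{2.8}$$

*Step 4: the maximum of these sums.* The function $F_0(x)=(\varepsilon^2+|x|^2)^{1/2}$ satisfies $|\nabla F_0|\le1$ and

$$F_0(x+y)\le F_0(x)+\langle\nabla F_0(x),y\rangle+|y|^2/(2\varepsilon).$$

Hence, by (2.7), every partial sum of the $\bar W_i$ of a given parity has Euclidean norm at most

$$\tfrac32\varepsilon+\Big|\sum\langle D_i,\bar W_i\rangle\Big|+\frac1{2\varepsilon}\Big|\sum(|\bar W_i|^2-\mathrm E|\bar W_i|^2)\Big|,$$

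with predictable $D_i$, $|D_i|\le1$. Apply Lemma 2.2 to the first sum with $R=b=\delta$, and to the second with $R=b=\delta^2$. In both cases $k'\alpha_*\le2a(\delta/2)/\delta$. The thresholds total at most $7.5\varepsilon$ for each parity, and an incomplete group contributes at most $\varepsilon$. By (2.7) and (2.8),

$$\mathrm E\Big(\max_j\Big|\sum_{i\le j}W_i\Big|-16\varepsilon\Big)_+\le C\{L^{-2}+V^r+a(\delta/2)\}.$$

Together with Step 1 and (2.6), this proves (2.4). ∎

## 3. Strong consistency of $\hat f(x)$

In Theorems 3.1 and 3.2, $\{X_n\}$ is stationary with rate $\alpha$ and bounded density $f$, and the system belongs to $\mathcal S(H)$ for a profile $H$.

THEOREM 3.1. *Suppose that $\alpha$ is regular and $(\log q)^{10}=O(H(q))$. Then (1.5) and (1.6) imply (1.2).*

PROOF. Replacing $H(q)$ by $\min\{q,CH(q)\}$ changes neither the class nor the conditions. We may therefore assume $H(q)\ge(\log q)^{10}$ for large $q$. Choose $C_0\ge\sup f$ such that $\sum_{j\le q}\phi_j^2\le C_0q$ and $4w^2(q)\le C_0qH(q)$ for all $q$.

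For $l\ge1$ take $K=2^{l+1}$, $N=n_{K/2}$, $H=H(K)$, and

$$\xi_i=\frac{(\phi_j(X_i)-\mathrm E\phi_j(X_i))_{j\le K}}{2\sqrt{C_0K}},\qquad\|u\|=\frac1{\sqrt{C_0K}}\max_{k\le K}\sup_x\Big|\sum_{j\le k}u_j\phi_j(x)\Big|.$$

Then $|\xi_i|\le1$, and $v(\xi_i)\le1/K$ by orthonormality. The inequalities of Schwarz and Lévy give (2.1). Whenever $K/2\le q(n)<K$, we have $n\ge N$ and

$$\sup_x|\hat f(x)-\mathrm E\hat f(x)|\le2C_0K\|S_n\|/n.\tag{3.1}$$

Write $a_l,\eta_l,V_l$ for the quantities of Lemma 2.4. Since $q(N)\ge K/2$, the monotonicity properties of $H$ and $\alpha$ give $\eta_l\le4A_N\to0$. For $K/4<k\le K/2$ we have $n_k/k\le4M$. Hence, by (1.6),

$$\sum_la_l(t)\le4\sum_k\alpha\Big(\frac{tn_k}{4k}\Big)<\infty\qquad\text{for every }t>0.\tag{3.2}$$

Next we show that $\sum_lV_l^r<\infty$ for some integer $r$. We use $V_l\le t+a_l(t)$, valid for $0<t\le1$, and take $l$ large.

In case (a) of Definition 1.1, $a_l(t)\le Ct^{-\kappa}a_l(1)$ for some $\kappa>0$. The choice $t=a_l(1)^{1/(1+\kappa)}$ gives $V_l^{1+\kappa}\le Ca_l(1)$, which is summable.

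In case (b), $\eta_l<1$ implies $M\ge H$ and $a_l(1/H)\le H$. Thus $a_l(t)\le CH(tH)^{-\kappa}$ for $t\ge1/H$. The choice $t=H^{-(\kappa-1)/(\kappa+1)}$ gives $V_l\le Ct$, which is bounded by a negative power of $l$, up to a constant.

Now fix $0<\varepsilon<1$ and put $Y_j=M^{-1}\max_{n\le N}\|S_{(j-1)N+n}-S_{(j-1)N}\|$. This sequence is stationary, and

$$\sup_{n\ge N}K\|S_n\|/n\le2\sup_j\,(Y_1+\dots+Y_j)/j.$$

The maximal ergodic inequality, applied to $(Y_j-110\varepsilon)_+$, yields

$$\mathrm P\Big[\sup_{n\ge N}K\|S_n\|/n>222\varepsilon\Big]\le\varepsilon^{-1}\mathrm E(Y_1-110\varepsilon)_+.\tag{3.3}$$

By Lemma 2.4 the right side is summable in $l$. The Borel–Cantelli lemma and (3.1) complete the proof. ∎

Under a stronger series condition, both restrictions of Theorem 3.1 can be dropped.

THEOREM 3.2. *For any rate $\alpha$ and any profile $H$, (1.2) holds if*

$$\sum_k\alpha\Big(\frac{\varepsilon n_k}{kH(k)}\Big)<\infty\quad\text{for all }\varepsilon>0.\tag{3.4}$$

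PROOF. Keep the preceding notation. We may assume $H(q)\ge\log q$. As in (3.2), $\sum_la_l(t/H)<\infty$ for every $t>0$. Since $\alpha(0)=1$, this forces $M/H\to\infty$.

Put $\delta=\varepsilon^2/3$, $m=[\delta M/H]$ and $\tau=m/M$, so that $\tau\ge\delta/(2H)$ for large $l$. Apply Lemma 2.3 to the odd and to the even sums of $\xi_i/M$ over blocks of length $m$. Here $R=\tau$, $k\le K/\tau$, $kvH\le\tau H\le\delta$, and $\sigma^2/R^2\ge9H\ge9\log K$. We obtain

$$\mathrm E(Y_1-110\varepsilon)_+\le C\{K^{-2}+l^{-2}+a_l(\delta/2H)\}.$$

This is summable, and (3.3) applies as before. ∎

*Remark.* Theorem 3.2 with $H(q)=q$ already contains Theorem 3.1 of [2]. Indeed, the terms of (1.4) tend to zero for every $\varepsilon$ only if $p/q^2\to\infty$ and $q^2\alpha(m)\to0$. Then $m=o(n/q^2)$, so $\alpha(\varepsilon n_k/k^2)=o(k^{-2})$ and (3.4) holds. The two proofs above do not use the monotonicity of $q(n)$.

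We turn to necessity.

THEOREM 3.3. *Let $\alpha$ be any rate and $H$ any profile.*

(i) *If (1.6) fails, there is a stationary sequence with rate $\alpha$ and uniform density on $[0,1]$ for which (1.2) fails for every orthonormal system on $[0,1]$ satisfying (1.3).*

(ii) *The class $\mathcal S(H)$ contains a rearrangement of the Walsh system with the following property. If (1.5) or (1.6) fails, then (1.2) fails for some stationary sequence with rate $\alpha$ and uniform density on $[0,1]$.*

PROOF. As in the examples of [3] and [10], the sequence will repeat a value for a random time. We let the repetition periods overlap, which allows an arbitrary rate.

Let $(\Lambda_t,Y_t)$, $t\in\mathbb Z$, be independent identically distributed pairs, with

$$\mathrm P(\Lambda_t=j)=\frac{\alpha(j-1)-\alpha(j)}{4j}\quad(j\ge1)$$

and the remaining mass at $0$. Then

$$\mathrm E[\Lambda_0;\Lambda_0>x]=\alpha(x)/4\qquad(x\ge0).\tag{3.5}$$

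Say that $t$ *covers* $i$ if $t\le i<t+\Lambda_t$. Let $T(i)$ be the largest $t$ covering $i$, with $T(i)=i$ if there is none. The sequence $X_i=Y_{T(i)}$ is stationary.

Setting $\Lambda_t=0$ for all $t\le0$ produces a version of $(X_i)_{i\ge m}$, $m\ge1$, that is independent of the original $(X_i)_{i\le0}$. The two versions agree unless some $t\le0$ covers $m$. That event has probability at most $\mathrm E(\Lambda_0-m)_+\le\alpha(m)/4$, so the sequence has rate $\alpha$.

A given index is covered with probability at most $\mathrm E\Lambda_0=1/4$. Hence

$$\mathrm P[T(i)=t\mid(\Lambda_s,Y_s),\,s\le t]\ge3/4\quad\text{when }t\text{ covers }i.\tag{3.6}$$

*Proof of* (i). Take $Y_t$ uniform on $[0,1]$ and independent of $\Lambda_t$. Suppose the series (1.6) diverges for some $\varepsilon\le1$, and put $m_t=\lceil\varepsilon t/(2q(t))\rceil\le t$ for $t\ge1$.

If $j$ is an integer with $\varepsilon n_k/k<j$, then $m_t\le j$ for all $t\in[n_k,2jk/\varepsilon]$, and there are at least $jk$ such $t$. Thus

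$$\#\{t:m_t\le j\}\ge j\,\#\{k:\varepsilon n_k/k<j\}.$$

Taking $j=\Lambda_0$ and using (3.5), we find $\sum_t\mathrm P(\Lambda_t\ge m_t)=\infty$. So $\Lambda_t\ge m_t$ infinitely often w.p. 1.

Call $t$ *good* if $T(i)=t$ for at least $m_t/2$ indices $i\le2t$. By (3.6) and Markov's inequality, the first $t$ after any given time with $\Lambda_t\ge m_t$ is good with probability at least $1/2$. Hence infinitely many $t$ are good with probability at least $1/2$.

Let $\Phi(x,y)=\sum_{j\le q}\phi_j(x)\phi_j(y)$, and let $Y,Y'$ be independent uniform variables. We have $\mathrm E\Phi(Y,Y)=\mathrm E\Phi^2(Y,Y')=q$ and $\Phi(Y,Y)\le Cq$. For large $q$ it follows that $\Phi(Y,Y)-\Phi(Y,Y')\ge q/4$ with probability at least some $c>0$. By the triangle inequality, for every fixed function $g$,

$$\mathrm P\big[\sup_x|\Phi(x,Y)-g(x)|\ge q/8\big]\ge c/2.$$

Condition on all the $\Lambda_s$. For a large good $t$ take $n=2t$ and apply this inequality to $Y_t$, with the other $Y_s$ fixed. With conditional probability at least $c/2$,

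$$\sup_x|\hat f(x)-\mathrm E\hat f(x)|\ge\frac{m_t}{4t}\cdot\frac{q(2t)}8\ge\frac\varepsilon{64}.$$

By Fatou's lemma this happens infinitely often with probability at least $c/4$.

*Proof of* (ii). Let $\psi_s(x)=(-1)^{x_s}$, where $x_s$ is the $s$th binary digit of $x$. The Walsh functions are the finite products of the $\psi_s$. For $l\ge0$ let $h_l$ be the largest power of 2 not exceeding $H(2^l)$, and write $2^l=h_l2^{d_l}$. Choose disjoint sets $I_l$, each consisting of $h_l$ even integers greater than $2l+3$. Put

$$\mathcal B_l=\Big\{\psi_s\prod_{i\in\Gamma}\psi_{2i-1}:\ s\in I_l,\ \Gamma\subset\{1,\dots,d_l\}\Big\}.$$

This set has $2^l$ elements. Fill the even places of the system with $\mathcal B_0,\mathcal B_1,\dots$ in turn. Fill the odd places with the other Walsh functions, beginning with the constant and ordered by the largest index of a factor.

All products of $\psi_1,\psi_3,\dots,\psi_{2b-1}$ go to odd places. The first $2^b$ odd places therefore involve only $\psi_1,\dots,\psi_{2b-1}$. A standard Gaussian combination of $p$ Walsh functions involving $b$ digits has expected supremum at most $C\sqrt{p(b+1)}$. Hence

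$$w(q)\le C\sqrt{q\log(2q)}+C\sum_{2^l\le q}\sqrt{2^l(h_l+l)}\le C\sqrt{qH(q)},$$

and the system belongs to $\mathcal S(H)$.

By (i), we may assume that (1.6) holds and (1.5) fails. Write $q=q(n)$ and now $M=n/q$. The bound (3.2), which uses only (1.6), gives $M\to\infty$ and $q\alpha(M)\to0$.

Let $u(x)$ be the number with binary digits $x_1,x_3,x_5,\dots$, and put $\pi(j)=\mathrm P(\Lambda_{T(0)}>j)$ for $j\ge-1$. By (3.5) and (3.6), $\pi(j)\ge3\alpha(j)/16$ for $j\ge0$. Given $\Lambda_t=j$, let $u(Y_t)$ be uniform on $(\pi(j),\pi(j-1))$. Let the even digits of $Y_t$ be fair and independent of everything else. Then $X_i$ is uniform on $[0,1]$, and $\mathrm E\hat f=1$.

For large $n$ define $l$ by $2^{l+2}\le q<2^{l+3}$, and put $\rho=2^{-d_l}\ge H(q)/(2q)$. The first $q$ functions include $\mathcal B_l$, and none of the others involves a digit in $I_l$. Take $x_1=x_3=\dots=x_{2d_l-1}=0$ and vary the digits in $I_l$. With $\ell_t=\#\{1\le i\le n:T(i)=t\}$, this gives

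$$\sup_x|\hat f(x)-1|\ge Z:=\frac1{n\rho}\sum_{s\in I_l}\Big|\sum_t\ell_tI(u(Y_t)<\rho)\psi_s(Y_t)\Big|.$$

Let $\Sigma=\sum_t\ell_t^2I(u(Y_t)<\rho)$. Given all $\Lambda_t$ and $u(Y_t)$, the $\psi_s(Y_t)$ above are independent signs. By Khintchine's inequality the conditional mean of $Z$ is at least $(2^l/n)\sqrt{\Sigma/3}$, while its conditional second moment is at most $(2^l/n)^2\Sigma$. Since $2^l/n>1/(8M)$, the Paley–Zygmund inequality shows that (1.2) would imply

$$\Sigma/M^2\to0\quad\text{in probability.}\tag{3.7}$$

To refute (3.7), put $m=\lceil M\rceil$, $\bar\ell_t=\min(\Lambda_t,m)I(u(Y_t)<\rho)$, and

$$\bar\Sigma=\sum_{1\le t\le n/2}\bar\ell_t^{\,2},\qquad\Sigma'=\sum_{1\le t\le n/2}\min(\ell_t,\bar\ell_t)^2\le\min(\Sigma,\bar\Sigma).$$

By (3.6) and the independence of the $\bar\ell_t$,

$$\mathrm E\Sigma'\ge\tfrac9{16}\mathrm E\bar\Sigma,\qquad\mathrm E\Sigma'^2\le(\mathrm E\bar\Sigma)^2+m^2\mathrm E\bar\Sigma.\tag{3.8}$$

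The events $\{\Lambda_{T(0)}>j\}$ and $\{u(X_0)<\pi(j)\}$ coincide w.p. 1. Summing over all $t$ that cover $0$, and using (3.5), we get

$$\sum_{0\le j<m}\min\{\rho,\pi(j)\}=\mathrm E[\min(\Lambda_{T(0)},m);\,u(X_0)<\rho]\le\mathrm E\Lambda_1\bar\ell_1\le\mathrm E\bar\ell_1^{\,2}+m\alpha(m)/4.$$

The left side is at least $3MA_n/(16q)$. Therefore

$$\mathrm E\bar\Sigma/M^2\ge A_n/16-q\alpha(M)/4,$$

which is bounded away from zero along a subsequence. By (3.8) and the Paley–Zygmund inequality, (3.7) is false. ∎

Theorems 3.1 and 3.3 together give the main result.

COROLLARY 3.1. *Let $\alpha$ be a regular rate and $H$ a profile with $(\log q)^{10}=O(H(q))$. The following are equivalent:*

(a) *Conditions (1.5) and (1.6) hold.*

(b) *Property (1.2) holds for every system in $\mathcal S(H)$ and every stationary sequence with rate $\alpha$ and bounded density.*

(c) *$\sup_x|\hat f(x)-f(x)|\to0$ w.p. 1 for every complete uniformly bounded system in $\mathcal S(H)$ and every stationary sequence with rate $\alpha$ whose density is the uniform limit of its expansion.*

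For slow rates the criterion does not depend on the system.

COROLLARY 3.2. *Suppose that $\sum_{j<m}\alpha(j)=O(m\alpha(m))$, and fix any orthonormal system on $[0,1]$ satisfying (1.3). Then (1.2) holds for all stationary sequences with rate $\alpha$ and bounded density if and only if (1.6) holds.*

PROOF. The hypothesis implies case (a) of Definition 1.1. With $H(q)=q$, it also gives $A_n=O(q\alpha(n/q))=o(1)$ under (1.6), by (3.2). Apply Theorems 3.1 and 3.3(i). ∎

COROLLARY 3.3. *Let $\alpha(m)\asymp m^{-\lambda}$ and $H(q)=q^\gamma$, where $\lambda>0$ and $0<\gamma\le1$. The statements of Corollary 3.1 hold if and only if*

$$\begin{cases}q^{1+\gamma+(1-\gamma)/\lambda}=o(n),&\lambda>1,\\[2pt] q^2\log q=o(n)\ \text{ and }\ \sum_kk/n_k<\infty,&\lambda=1,\\[2pt] \sum_k(k/n_k)^\lambda<\infty,&\lambda<1.\end{cases}$$

PROOF. Condition (1.6) reads $\sum(k/n_k)^\lambda<\infty$.

If $\lambda>1$, then $\sum_{m\ge0}\min\{H,q\alpha(m)\}\asymp H(q/H)^{1/\lambda}$, and the terms with $m\le(q/H)^{1/\lambda}$ are of order $H$. Thus (1.5) is the stated condition. It implies $(k/n_k)^\lambda=O(k^{-1-\gamma(\lambda-1)})$, and hence (1.6).

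If $\lambda=1$, then (1.6) gives $y=q^2/n\to0$ and $A_n\asymp y\log(H/y)$. This tends to zero exactly when $y\log q\to0$.

If $\lambda<1$, then (1.6) implies (1.5), as in Corollary 3.2. ∎

*Remark.* At the rate $m^{-\lambda}$, condition (1.4) forces $q=o(n^{\lambda/(2\lambda+2)})$. For the class of all uniformly bounded systems, Corollary 3.3 shows that the critical exponent is $\min\{1/2,\lambda/(\lambda+1)\}$. This is twice as large when $\lambda\le1$. When $\lambda>1$ the exact condition is $q=o(\sqrt n)$, the same as for independent observations. When $\lambda>1$ and $\gamma<1$ the critical exponent exceeds $1/2$ and depends on both the width and the rate.

*Remark.* For a geometric rate and $H(q)=1+\log q$, Theorems 3.2 and 3.3 give the exact condition $q(\log q)^2=o(n)$ for the class $\mathcal S(H)$. In general, for irregular rates or for profiles below $(\log q)^{10}$, we do not close the gap between (3.4) and the necessary conditions (1.5) and (1.6). The necessity of (1.5) concerns the class $\mathcal S(H)$ and is not asserted for each of its members.

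## 4. Application to density functional estimation

Two estimates of $\Delta(f)$ are considered in [2], namely $\int\hat f^2(x)dx$ and $\int\hat f(x)dF_n(x)$, where $F_n$ is the empirical distribution function. Both equal $\hat\Delta=\sum_{j\le q(n)}\hat\theta_j^2$.

THEOREM 4.1. *Assume the hypotheses of Theorem 3.1 or of Theorem 3.2, and let $f$ lie in the closed linear span of the $\phi_j$ in $L^2$. Then, w.p. 1,*

$$\int[\hat f(x)-f(x)]^2dx\to0\qquad\text{and}\qquad\hat\Delta\to\Delta(f).$$

PROOF. Put $g=\hat f-\mathrm E\hat f$. By orthonormality,

$$\int g^2(x)dx=\sum_{j\le q(n)}(\hat\theta_j-\mathrm E\hat\theta_j)^2=\int g\,dF_n-\int g(x)f(x)dx\le2\sup_x|g(x)|,$$

which tends to zero w.p. 1. Since $\mathrm E\hat f\to f$ in $L^2$, the first assertion follows. The second follows from the continuity of the $L^2$ norm. ∎
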